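\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Cor}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\def\calA{\mathcal A}
\def\calC{\mathcal C}
\def\calI{\mathcal I}
\def\calP{\mathcal P}
\def\calX{\mathcal X}
\def\E{\mathbf E}
\def\ph{\varphi}
\def\eps{\varepsilon}
\def\leqm{\stackrel{\times}{\leq}}

\begin{document}

\title{\bf Pairs Suffice: Solomonoff-Type Bounds\\
for General Online Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Solomonoff's theorem bounds the total error of Bayesian prediction by
$\ln w_\mu^{-1}$, where $w_\mu$ is the prior weight of the true model.
For two-part MDL, Poland and Hutter obtained the order $w_\mu^{-1}$.
Both results concern the next symbol and need fully specified
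distributions. We prove a logarithmic bound without these two
restrictions. A model is any set of stochastic processes, and the
quantity to be estimated need never be observed. The loss must lie in
$[0,1]$, be symmetric, and obey the triangle inequality up to a factor
two. Suppose that any \emph{two} models of a countable class can be
learned, starting from any history, with expected total loss at most
$B\geq1$. Then a tournament learns the \emph{whole} class with total
loss $O(B\ln\frac{e}{w_\mu\delta})$, with probability $1-\delta$. The
order $B\ln w_\mu^{-1}$ is sharp, and the condition on histories cannot
be dropped. If the models are single measures over a finite alphabet,
the task need not even be known. Static MDL then attains every almost
sure rate that is attainable on all pairs, and it has expected total
loss $O(Bw_\mu^{-1})$. A different estimator, which stabilizes almost
surely, has expected total loss $O(B\ln\frac{e}{w_\mu})$ on all tasks
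simultaneously. We give applications to classification, regression,
and value prediction.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A theory that takes $k$ bits to write down is the outcome of $k$ binary
choices. One may therefore hope that learning it is at most $k$ times
as expensive as deciding between two theories. For deterministic models
with immediate feedback, the halving algorithm fulfils this hope
\cite{BF72,Lit88}. For a countable class of probability measures with
prior weights $w_\nu$, the Bayes mixture does: its total error in
predicting the next symbol is at most $\ln w_\mu^{-1}$, where $\mu$ is
the true measure \cite{Sol78,Hut05}.

How general is this phenomenon? Poland and Hutter \cite{PH05} studied
the Minimum Description Length (MDL) estimator, which commits to one
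model at a time. They proved that its total error is of order
$w_\mu^{-1}$ in the worst case, and they asked for fast convergence
under the weakest possible assumptions. Later work treats prediction of
the infinite future \cite{Hut09}, sampling from the posterior
\cite{Pol06}, and approximate minimization \cite{LMTY26}. These results
all rest on likelihoods and concern the distribution of future
observations. But a theory often specifies only one aspect of the data,
for instance a mean. Moreover, we may consult it about something that
is revealed late or never.

Our starting point is a side result of Poland and Hutter: if the MDL
estimator stabilizes on each \emph{pair} of models, then it stabilizes
on the class \cite[Thm.~21]{PH05}. In this work we prove a quantitative
principle of this kind for learning itself. The models may be arbitrary
sets of processes. The loss may be any metric or squared metric bounded
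by one. The assumption is that each pair of models can be learned with
expected total loss $B$, whatever has happened before. The conclusion
(Theorem~\ref{thMain}) is that the class can be learned with total loss
\[
  O\Big(B\,\ln\frac{e}{w_\mu\delta}\Big)
  \quad\mbox{with probability }1-\delta .
\]
A class is at least as hard as its hardest pair. So for $N$ models, the
best total loss that can be guaranteed from every history is determined
by the pairs up to a factor $O(\ln N)$, and this factor is sharp. For
countable classes we obtain an exact criterion for learnability from
every history (Corollary~\ref{corIff}).

Building estimators from pairwise tests is an idea of Le~Cam and
Birg\'e \cite{LeC73,Bir06}, developed for batch estimation; see
\cite{BB20} for a version with a prior. The closest online result is
due to Wu, Grama, and Szpankowski \cite{WGS23}, who consider
classification from noisy labels with $N$ hypotheses. If each pair can
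be learned with $C(\delta)$ mistakes at confidence $1-\delta$, they
obtain $O\big(C(\frac{\delta}{2N})\ln N+\ln\frac1\delta\big)$ mistakes
for the class. Typically $C(\delta)$ is of order $B\ln\frac1\delta$,
so this is of order $B\ln^2N$. A revision of their paper \cite{WGSrev}
obtains sharp rates under Hellinger separation of the noise
distributions, by entering minimax pairwise likelihood ratios into a
multiplicative update. That method draws evidence from each single
observation. Ours needs only occasional verdicts with a constant error
probability, however they are reached. To our knowledge, it is the
first reduction of this generality with a single logarithm.

We then return to the classes of measures considered in \cite{PH05}.
Here the learner does not need to know the task. We show that static
MDL converges almost surely at every rate that any learner achieves on
the class (Theorem~\ref{thRates}), and that the bound of Poland and
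Hutter extends to all tasks (Theorem~\ref{thMDL}). We also show that
one fixed estimator has the logarithmic bound on all tasks at once
(Theorem~\ref{thAll}). Stabilization is the key to this last result.

The sections are arranged as follows. Section~\ref{secPN} defines
models, tasks, and costs. Section~\ref{secTour} introduces the
tournament, and Section~\ref{secLoss} proves the main theorem.
Sections~\ref{secMDL} and~\ref{secStab} deal with static MDL and with
stabilization. Applications are given in Section~\ref{secApp}, and
limitations are discussed in Section~\ref{secDisc}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Prerequisites and Notation}\label{secPN}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Observations $x_1,x_2,\ldots$ take values in a measurable space
$\calX$. We write $x_{1:t}=x_1\ldots x_t$ and $x_{<t}=x_{1:t-1}$, and
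$\calX^*$ is the set of finite histories. In round $t$ the learner
knows $x_{<t}$, gives an answer, and then observes $x_t$. Side
information is regarded as part of the observations. All functions are
assumed measurable, and statements about conditional probabilities are
meant almost surely. The notation $f\leqm g$ means $f\leq cg$ for an
absolute constant $c$.

Let $\calC$ be a countable class of \emph{models}. Each $\nu\in\calC$
comes with a set $\calP_\nu$ of probability measures on $\calX^\infty$.
We say that $\mu\in\calC$ is \emph{true} if the data are generated by
some $P\in\calP_\mu$, and $\E$ denotes expectation under $P$. The sets
$\calP_\nu$ need not be convex, dominated, or disjoint. Each model has
a weight $w_\nu>0$. We assume $\sum_\nu w_\nu=1$. If the sum is
smaller, normalizing the weights only improves our bounds.

\begin{Def}\label{defTask}
A \emph{task} consists of a set $\calA$ of answers, an answer
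$a_\nu(x)\in\calA$ for each $\nu\in\calC$ and $x\in\calX^*$, and a
symmetric loss $d:\calA\times\calA\to[0,1]$ with $d(a,a)=0$ and
\begin{equation}\label{eqTri}
  d(a,c)\ \leq\ 2d(a,b)+2d(b,c)\quad\mbox{for all }a,b,c\in\calA .
\end{equation}
A \emph{learner} is a function $\ph:\calX^*\to\calA$. We abbreviate
$d_t(\ph,\nu)=d\big(\ph(x_{<t}),a_\nu(x_{<t})\big)$, and similarly for
two models or two learners. If $\mu$ is true, the \emph{total loss} of
$\ph$ is $\sum_{t\geq1}d_t(\ph,\mu)$.
\end{Def}

Metrics and their squares satisfy (\ref{eqTri}). Note that the learner
is told neither the correct answer nor its own loss.

\begin{Def}\label{defCost}
A pair $\{\nu,\nu'\}$ \emph{has cost} $B\geq1$ if for each $s\geq1$
there is a learner $\ph^s$ such that, for both $\mu\in\{\nu,\nu'\}$ and
all $P\in\calP_\mu$,
\begin{equation}\label{eqCost}
  \E\Big[\sum_{t\geq s}d_t(\ph^s,\mu)\ \Big|\ x_{<s}\Big]\ \leq\ B .
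\end{equation}
\end{Def}

Thus a cost is an upper bound and need not be minimal. Nothing is
required of $\ph^s$ if neither model is true.

\medskip\noindent{\bf Classes of measures.}
We call $\calC$ a \emph{class of measures} if $\calX$ is finite and
each $\calP_\nu$ consists of a single measure, also denoted by $\nu$.
Then $\nu(x)$ is the probability that the data begin with $x$, and
$\nu(y|x)=\nu(xy)/\nu(x)$. As in \cite{PH05}, we put $\nu(a|x)=0$ for
$a\in\calX$ if $\nu(x)=0$. Let $\xi=\sum_\nu w_\nu\nu$ be the Bayes
mixture, and let
\[
  h_t(\nu,\nu')=\sum_{a\in\calX}
  \Big(\sqrt{\nu(a|x_{<t})}-\sqrt{\nu'(a|x_{<t})}\Big)^2\ \in[0,2]
\]
be the squared Hellinger distance. Solomonoff's theorem \cite{Sol78},
in the Hellinger form given in \cite[Ch.~3]{Hut05}, states that
\begin{equation}\label{eqSol}
  \E\sum_{t\geq1}h_t(\mu,\xi)\ \leq\ \ln w_\mu^{-1}.
\end{equation}
Next-symbol prediction is the task with $a_\nu(x)=\nu(\cdot|x)$ and
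$d_t=h_t/2$. In this task every pair has cost $1$, as one sees by
applying (\ref{eqSol}) to the two conditional measures.

We will repeatedly use Ville's inequality: a nonnegative
supermartingale starting at $1$ ever reaches the level $1/\delta$ with
probability at most $\delta$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Duels and the Tournament}\label{secTour}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We compare two models whenever they have accumulated a fixed amount of
disagreement.

\begin{Def}\label{defDuel}
Let $L\geq1$. The \emph{duel of length $L$} between $\nu$ and $\nu'$
which starts in round $s$ is \emph{completed} in the first round
$\tau\geq s$ with $\sum_{t=s}^{\tau}d_t(\nu,\nu')\geq L$. Possibly
$\tau=\infty$. A \emph{referee} names one of the two models as the
winner, depending on $s$ and $x_{1:\tau}$. The referee is
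\emph{reliable} if for all $s$, both $\mu\in\{\nu,\nu'\}$, and all
$P\in\calP_\mu$,
\[
  P\big(\tau<\infty\mbox{ and $\mu$ loses}\ \big|\ x_{<s}\big)
  \ \leq\ \tfrac1{20}.
\]
\end{Def}

\begin{Lemma}\label{lemRef}
A pair of cost $B$ has a reliable referee for $L=80B$.
\end{Lemma}

\begin{proof}
The winner is the model for which $\sum_{t=s}^\tau d_t(\ph^s,\cdot)$ is
smaller, with ties broken in a fixed way. If $\mu$ loses, then
(\ref{eqTri}) gives $L\leq4\sum_{t=s}^\tau d_t(\ph^s,\mu)$. By
(\ref{eqCost}) and Markov's inequality, this has conditional
probability at most $4B/L=\frac1{20}$.
\end{proof}

The true model may lose one duel in twenty, so losers cannot simply be
eliminated. Making all verdicts safe by repetition would cost a second
logarithm. We let the loser pay the winner instead.

This raises a difficulty. Duels overlap and end at different times,
and the weights change while a duel is running. The payment could
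therefore be large exactly when the true model is about to lose. To
prevent this, each model carries a \emph{stake}, which is a rarely
updated copy of its weight. A duel counts only if both stakes remain
unchanged while it runs.

\begin{Def}\label{defTour}
Fix $L\geq1$, a referee for each pair, and $\eta=\frac1{2100}$. The
\emph{tournament} maintains weights $\pi_t(\nu)$, stakes $r_t(\nu)$,
and one running duel for each pair. Initially
$\pi_1(\nu)=r_1(\nu)=w_\nu$, and all duels start in round~$1$. Round
$t$ proceeds as follows.
\begin{enumerate}
\item Give the answer of the first model $\hat\nu_t$, in a fixed
enumeration of $\calC$, with
\begin{equation}\label{eqSelect}
  \sum_\nu\pi_t(\nu)\,d_t(\hat\nu_t,\nu)\ \leq\
  \sum_{\nu,\nu'}\pi_t(\nu)\pi_t(\nu')\,d_t(\nu,\nu').
\end{equation}
\item Observe $x_t$. If the running duel of $\nu$ and $\nu'$ is
completed in this round, let $\sigma_t(\nu,\nu')$ be $1$ if $\nu$ wins
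and $-1$ if $\nu$ loses. In all other cases $\sigma_t(\nu,\nu')=0$. Set
\[
  \pi_{t+1}(\nu)=\pi_t(\nu)\big(1+g_t(\nu)\big),\qquad
  g_t(\nu)=\eta\sum_{\nu'}\pi_t(\nu')\,\sigma_t(\nu,\nu').
\]
\item If $\frac12r_t(\nu)<\pi_{t+1}(\nu)<2r_t(\nu)$, keep
$r_{t+1}(\nu)=r_t(\nu)$. Otherwise \emph{reset} $\nu$: put
$r_{t+1}(\nu)=\pi_{t+1}(\nu)$ and \emph{abort} all uncompleted duels of
$\nu$.
\item Each pair whose duel was completed or aborted starts a new duel
in round $t+1$.
\end{enumerate}
\end{Def}

Step~2 is the familiar linear multiplicative update (see e.g.\
\cite{CMS07}), applied to an antisymmetric payoff matrix. Antisymmetry
and $|g_t|\leq\eta$ imply that $\pi_t$ is always a positive probability
distribution. The right hand side of (\ref{eqSelect}) is the
$\pi_t$-average of the left hand side, so $\hat\nu_t$ exists. Both
$\pi_t$ and $r_t$ are functions of $x_{<t}$, and
\begin{equation}\label{eqStake}
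  \tfrac12r_t(\nu)<\pi_t(\nu)<2r_t(\nu),\qquad\mbox{hence}\quad
  \sum_\nu r_t(\nu)\leq2 .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Loss Bounds}\label{secLoss}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Fix a model $\mu$. The \emph{size} of a duel of $\mu$ against $\nu$ is
the stake $r_t(\nu)$, which is the same in all rounds of that duel. Let
$S_n$ be the total size of the duels of $\mu$ started in rounds
$1,\ldots,n$. Let $W_n$, $F_n$, and $A_n$ be the total sizes of those
which, by the end of round $n$, have been won, lost, and aborted,
respectively. By (\ref{eqStake}), we have $S_n\leq2n$ and
\begin{equation}\label{eqCount}
  W_n+F_n\ \leq\ S_n\ \leq\ W_n+F_n+A_n+2 .
\end{equation}
We also need the weighted loss and the total movement of the weights,
\[
  D_n=\sum_{t=1}^n\sum_\nu\pi_t(\nu)\,d_t(\nu,\mu),\qquad
  M_n=\sum_{t=1}^n\sum_\nu\big|\pi_{t+1}(\nu)-\pi_t(\nu)\big| .
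\]
The first lemma holds for every data sequence and arbitrary referees.
Its main point is $(iii)$: duels among false models cannot move the
weights fast enough to spoil more than a quarter of the duels of $\mu$,
measured by size.

\begin{Lemma}\label{lemPath}
For all $n\geq1$, we have
\begin{align*}
(i)\quad&\textstyle\sum_{t=1}^n d_t(\hat\nu_t,\mu)\leq10D_n
  \quad\mbox{and}\quad D_n\leq4LS_n,\\
(ii)\quad&M_n\leq256\,\eta S_n,\\
(iii)\quad&A_n\leq\tfrac14S_n,\\
(iv)\quad&\big(\tfrac38-2\eta\big)S_n\leq
  \eta^{-1}\ln w_\mu^{-1}+\tfrac52F_n+1 .
\end{align*}
\end{Lemma}

\begin{proof}
$(i)$ By (\ref{eqTri}),
\begin{equation}\label{eqSpread}
  \sum_{\nu,\nu'}\pi_t(\nu)\pi_t(\nu')\,d_t(\nu,\nu')
  \ \leq\ 4\sum_\nu\pi_t(\nu)\,d_t(\nu,\mu).
\end{equation}
Average $d_t(\hat\nu_t,\mu)\leq2d_t(\hat\nu_t,\nu)+2d_t(\nu,\mu)$ over
$\nu$ with weights $\pi_t$, and use (\ref{eqSelect}) and
(\ref{eqSpread}). This gives the first inequality. During one duel, the
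disagreement adds up to at most $L+1\leq2L$. So by (\ref{eqStake}), a
duel of size $r$ contributes at most $4Lr$ to $D_n$.

$(ii)$ Consider a duel of any two models $\nu,\nu'$ that starts in
round $s$ and is completed in round $t$ without having been aborted.
Both stakes are constant in rounds $s,\ldots,t$. Hence
$\pi_t(\nu)\leq4\pi_u(\nu)$ for $s\leq u\leq t$, and likewise for
$\nu'$. The disagreement in these rounds is at least $L$, so
\[
  \pi_t(\nu)\pi_t(\nu')\ \leq\
  \frac{16}{L}\sum_{u=s}^t\pi_u(\nu)\pi_u(\nu')\,d_u(\nu,\nu').
\]
Different duels of the same pair occupy disjoint sets of rounds. With
(\ref{eqSpread}) and $(i)$, we get
\[
  M_n\ \leq\ \eta\sum_{t=1}^n\sum_{\nu,\nu'}
  \pi_t(\nu)\pi_t(\nu')\,|\sigma_t(\nu,\nu')|
  \ \leq\ \frac{64\eta}{L}D_n\ \leq\ 256\,\eta S_n .
\]

$(iii)$ A reset of $\nu\neq\mu$ aborts at most one duel of $\mu$, whose
size is the old stake $r$ of $\nu$. The weight of $\nu$ was equal to
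$r$ after its previous reset (or initially) and has since moved by at
least $r/2$. Thus these resets contribute at most
$2M_n\leq512\,\eta S_n$ to $A_n$.

A reset of $\mu$ aborts duels of total size at most $2$. It requires
that $\ln\pi_t(\mu)$ has moved by at least $\ln2$ since the previous
reset (or the start). By (\ref{eqStake}) and (\ref{eqCount}),
\begin{equation}\label{eqAbsG}
  \sum_{t=1}^n|g_t(\mu)|\ \leq\ 2\eta(W_n+F_n)\ \leq\ 2\eta S_n .
\end{equation}
Since $|\ln(1+g)|\leq2|g|$ for $|g|\leq\frac12$, there are at most
$4\eta S_n/\ln2\leq6\eta S_n$ resets of $\mu$. Altogether,
$A_n\leq524\,\eta S_n\leq\frac14S_n$.

$(iv)$ By (\ref{eqStake}),
$\sum_{t\leq n}g_t(\mu)\geq\eta(\frac12W_n-2F_n)$. For $|g|\leq\eta$ we
have $\ln(1+g)\geq g-g^2\geq g-\eta|g|$. Using $\pi_{n+1}(\mu)\leq1$
and (\ref{eqAbsG}), we obtain
\[
  \ln w_\mu^{-1}\ \geq\ \sum_{t=1}^n\ln\big(1+g_t(\mu)\big)
  \ \geq\ \eta\big(\tfrac12W_n-2F_n-2\eta S_n\big).
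\]
Finally, insert $W_n\geq\frac34S_n-F_n-2$, which follows from
(\ref{eqCount}) and $(iii)$.
\end{proof}

It remains to bound $F_n$. Verdicts against different opponents may be
strongly dependent, and a duel may be aborted when its outcome is
already foreseeable. Both problems are handled by following the
conditional probabilities of defeat.

\begin{Lemma}\label{lemLost}
Let the referees be reliable, $\mu$ be true, and $0<\delta<1$. With
probability at least $1-\delta$,
\[
  F_n\ \leq\ \tfrac1{10}S_n+2\ln\tfrac1\delta\quad\mbox{for all }n .
\]
\end{Lemma}

\begin{proof}
For $\nu\neq\mu$ and $s\geq1$, let $E_{\nu,s}$ be the event that the
duel of $\mu$ and $\nu$ starting in round $s$ is completed and lost by
$\mu$. This event refers only to Definition~\ref{defDuel}, regardless
of whether the tournament starts or aborts that duel. The process
\[
  Y^{\nu,s}_t=1+(e-1)\,P(E_{\nu,s}\,|\,x_{<t})
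\]
is a martingale with values in $[1,e]$. Reliability gives
$Y^{\nu,s}_s\leq1+\frac{e-1}{20}\leq e^{1/10}$.

Let $Q_t(\nu)=Y^{\nu,s}_{t+1}/Y^{\nu,s}_t$, where $s$ is the starting
round of the duel against $\nu$ that is running in round $t$. This $s$
is determined by $x_{<t}$, so $\E[Q_t(\nu)|x_{<t}]=1$. Define $Z_1=1$
and
\[
  Z_{t+1}=Z_t\prod_{\nu\neq\mu}Q_t(\nu)^{r_t(\nu)/2}.
\]
The exponents are functions of $x_{<t}$ and sum to at most one. The
weighted inequality of arithmetic and geometric means therefore yields
\[
  \E\Big[\frac{Z_{t+1}}{Z_t}\,\Big|\,x_{<t}\Big]\ \leq\
  1+\sum_{\nu\neq\mu}\frac{r_t(\nu)}2\,
  \E\big[Q_t(\nu)-1\,\big|\,x_{<t}\big]\ =\ 1 .
\]
So $Z$ is a positive supermartingale.

Now group the factors of $Z_{n+1}$ by duels. This is permitted since
$|\ln Q_t(\nu)|\leq1$. For a duel of size $r$ which occupies the rounds
$s,\ldots,t$ among the first $n$, the factors telescope to
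$(Y^{\nu,s}_{t+1}/Y^{\nu,s}_s)^{r/2}$. The numerator is at least $1$,
and it equals $e$ if the duel has been lost. Hence
$\ln Z_{n+1}\geq\frac12F_n-\frac1{20}S_n$, and Ville's inequality
completes the proof.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{thMain}
Consider any countable class and any task. Suppose that the tournament
is run with reliable referees for duels of length $L$. If $\mu$ is
true, then for each $0<\delta<1$, with probability at least $1-\delta$,
\[
  \sum_{t=1}^\infty d_t(\hat\nu_t,\mu)\ \leq\
  10^6\,L\,\ln\frac{e}{w_\mu\delta}.
\]
In particular, if every pair has cost $B$, then one learner has total
loss at most $10^8B\ln\frac{e}{w_\mu\delta}$ with probability at least
$1-\delta$, for every $\delta$, and
\[
  \E\sum_{t=1}^\infty d_t(\hat\nu_t,\mu)\ \leqm\ B\ln\frac{e}{w_\mu}.
\]
\end{Theorem}

\begin{proof}
Insert Lemma~\ref{lemLost} into Lemma~\ref{lemPath}$(iv)$. Since
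$\frac38-\frac14-2\eta\geq\frac19$, with probability at least
$1-\delta$ we have for all $n$
\begin{equation}\label{eqS}
  S_n\ \leq\ 9\big(2100\ln w_\mu^{-1}+5\ln\tfrac1\delta+1\big)
  \ \leq\ 2\cdot10^4\ln\frac{e}{w_\mu\delta}.
\end{equation}
By Lemma~\ref{lemPath}$(i)$, the loss up to round $n$ is at most
$40LS_n$. This proves the first assertion. The second follows from
Lemma~\ref{lemRef}. The tournament does not depend on $\delta$, so we
may integrate the tail bound to obtain the third.
\end{proof}

For next-symbol prediction we have $B=1$ and recover the order of
(\ref{eqSol}). The following example shows that the factors $B$ and
$\ln w_\mu^{-1}$ must in general be multiplied.

\begin{Example}\label{exSharp}
Let $B$ and $k$ be positive integers and $\calC=\{0,1\}^k$, with equal
weights. Split the first $kB$ rounds into $k$ blocks of length $B$.
Throughout block $i$, the answer of model $\theta$ is $\theta_i$, and
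the last observation of this block is $\theta_i$. All other answers and
observations are $0$, and $d$ is the 0/1 loss. Each pair has cost $B$:
follow the first of the two models until it is refuted. If $\theta$ is
drawn uniformly, any learner errs with probability $\frac12$ in each of
the $kB$ rounds. So its loss is at least $\frac12B\log_2w_\mu^{-1}$ for
some $\mu$.
\end{Example}

It is also essential that (\ref{eqCost}) holds for every starting
round.

\begin{Example}\label{exRestart}
Take $N\geq2$ models. If $\mu$ is true, $x_1$ is the unordered pair
$\{\mu,\nu\}$, where $\nu$ is uniform among the other models. All later
observations are blank. In rounds $2,\ldots,N$, each model answers with
its own name, and otherwise with a blank. The loss is the 0/1 loss. Two
given models can be confused only if $x_1$ consists of exactly these
two, which has probability $\frac1{N-1}$. So (\ref{eqCost}) holds for
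$s=1$ with $B=1$. But if $\mu$ is drawn uniformly, the two members of
$x_1$ are equally likely to be true. Hence each learner has expected
loss at least $\frac{N-1}2$ for some $\mu$.
\end{Example}

In an infinite class, the costs of the pairs may be unbounded. It turns
out that the loss can then be bounded in terms of the models that are
at least as simple as the true one. The proof combines tournaments in
the manner of Lepski's adaptation method \cite{Lep90}.

\begin{Theorem}\label{thNonuniform}
Suppose that each pair has a finite cost $B(\nu,\nu')$. Let $B_\mu$ be
the maximum of $B(\nu,\nu')$ over the pairs with
$w_\nu,w_{\nu'}\geq w_\mu$, and $B_\mu=1$ if there is no such pair.
Then there is a learner $\ph$ such that, whichever $\mu$ is true,
\[
  \E\sum_{t=1}^\infty d_t(\ph,\mu)\ \leqm\
  U_\mu:=B_\mu\ln\frac{eB_\mu}{w_\mu}.
\]
\end{Theorem}

\begin{proof}
For $j\geq1$, the class $\calC_j=\{\nu:U_\nu\leq2^j\}$ is finite. If it
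is empty, let $\ph_j$ be any learner. Otherwise let $b=B_\nu$ for an
element $\nu\in\calC_j$ of least weight. All pairs in $\calC_j$ have
cost $b$. Let $\ph_j$ be the learner of Theorem~\ref{thMain} for
$\calC_j$. For $\mu\in\calC_j$, we have $b\ln(e/w_\mu)\leq2^j$ and
\[
  b\ln2^j=b\ln b+b\ln(2^j/b)\leq2\cdot2^j .
\]
Therefore, with $c=5\cdot10^8$, the total loss of $\ph_j$ is at most
$c2^j$ with probability at least $1-4^{-j}$.

In round $t$, the learner $\ph$ follows $\ph_{j_t}$. Here $j_t$ is the
largest $j$ with
\[
  \sum_{u<t}d_u(\ph,\ph_j)\ >\ 5c2^j ,
\]
and $j_t=1$ if there is none. This index is finite and nondecreasing
in $t$.

Let $j^*=\max\{2,\lceil\log_2U_\mu\rceil\}$. Let $J\geq j^*$ be the
least index such that $\ph_j$ has total loss at most $c2^j$ for every
$j\geq J$. Then $P(J>j)\leq2\cdot4^{-j}$ for $j\geq j^*$, and so
$\E\,2^J\leqm2^{j^*}\leqm U_\mu$.

The rounds with $j_t<J$ form an initial segment. On it, the sum of
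$d_t(\ph,\ph_J)$ is at most $5c2^J+1\leq6c2^J$. By (\ref{eqTri}), the
loss of $\ph$ on this segment is at most $14c2^J$. Now suppose that an
index $j\geq J$ is used for the first time in round $t$. The loss of
$\ph$ before round $t$ is at most $14c2^J+c2^j$. The definition of
$j_t$ and (\ref{eqTri}) imply
\[
  5c2^j\ <\ 2\big(14c2^J+c2^j\big)+2c2^j,
\]
hence $j\leq J+4$. The total loss is thus at most
$14c2^J+c2^{J+5}=46c2^J$. Taking expectations proves the assertion.
\end{proof}

Call a class \emph{learnable from every history} if there are finite
numbers $C_\mu$ and, for each $s$, a learner $\ph^s$ that satisfies
(\ref{eqCost}) with bound $C_\mu$ for all $\mu\in\calC$ and
$P\in\calP_\mu$. This is a restartable form of the convergence in mean
sum studied in \cite{PH05}.

\begin{Cor}\label{corIff}
For any task, a countable class is learnable from every history if and
only if each of its pairs is.
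\end{Cor}

\begin{proof}
Necessity is clear. For sufficiency, choose any weights and start the
learner of Theorem~\ref{thNonuniform} in round $s$. All estimates above
hold conditionally on $x_{<s}$, since Ville's inequality does.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Static MDL}\label{secMDL}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section and the next, $\calC$ is a class of measures. An
\emph{estimator} is a map from $\calX^*$ to $\calC$. It serves as a
learner for every task, by giving the answer of the selected model.
Static MDL uses the estimator
\[
  \nu^*_t=\arg\max_{\nu\in\calC}\ w_\nu\nu(x_{<t}),
\]
with ties broken arbitrarily. Unlike the tournament, it does not depend
on the task.

We first consider almost sure convergence. A \emph{criterion} is a
Borel set $\calI$ of nonnegative sequences which contains all
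eventually vanishing sequences and is closed under addition and under
passing to termwise smaller sequences. For a given positive sequence
$(\eps_t)$, examples are the conditions $z_t=O(\eps_t)$,
$z_t=o(\eps_t)$, and $\sum_tz_t/\eps_t<\infty$. A learner $\ph$
\emph{achieves} $\calI$ on a set of measures if, for each $\mu$ in this
set, $(d_t(\ph,\mu))_{t\geq1}\in\calI$ holds $\mu$-almost surely. No
restarts are involved here.

\begin{Theorem}\label{thRates}
For any class of measures, any weights, any task, and any criterion
$\calI$, the following are equivalent:\\
$(i)$ on each pair, some learner achieves $\calI$;\\
$(ii)$ some learner achieves $\calI$ on $\calC$;\\
$(iii)$ static MDL achieves $\calI$ on $\calC$.
\end{Theorem}

\begin{proof}
Only $(i)\Rightarrow(iii)$ needs proof. Let $\mu$ be true and
$Z_t^\nu=\nu(x_{<t})/\mu(x_{<t})$. A model $\nu$ can be selected in
round $t$ only if $Z^\nu_t\geq w_\mu/w_\nu$. By Ville's inequality,
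this ever happens with probability at most $w_\nu/w_\mu$; this step is
taken from \cite[Thm.~21]{PH05}. By the Borel--Cantelli lemma, almost
surely only finitely many models are ever selected.

The ratio $Z^\nu_t$ converges $\mu$-almost surely to the density
$Z^\nu_\infty$ of the part of $\nu$ that is absolutely continuous with
respect to $\mu$ \cite[Sec.~4.3]{Dur19}. Thus
$\nu(E)\geq\int_EZ^\nu_\infty\,d\mu$ for all events $E$. Consequently,
a statement that holds $\nu$-almost surely also holds $\mu$-almost
surely on $\{Z^\nu_\infty>0\}$. Up to a null set, this event contains
the event that $\nu$ is selected infinitely often.

Let $\ph$ achieve $\calI$ on $\{\mu,\nu\}$. If $\nu$ is selected
infinitely often, then almost surely both $(d_t(\ph,\mu))_t$ and
$(d_t(\ph,\nu))_t$ belong to $\calI$. By (\ref{eqTri}), so does
$(d_t(\nu,\mu))_t$. The loss sequence of MDL is eventually bounded by
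a finite sum of such sequences, so it belongs to $\calI$.
\end{proof}

Two known theorems are special cases. Let the answer be the conditional
law of the whole future and $d$ the total variation distance. Then the
merging theorem \cite{BD62} provides $(i)$ for the criterion $z_t\to0$,
and we obtain Hutter's result \cite{Hut09}. If the answer is the name
of the model and the measures are mutually singular, we obtain eventual
identification, compare \cite{Bar85}. The underlying idea, that the
data are typical for the selected model, is familiar from ideal MDL
\cite{VL00}.

For expected losses, we translate the cost of a pair into a statement
about the overlap of the two measures. Write
$d_x(\mu,\nu)=d(a_\mu(x),a_\nu(x))$.

\begin{Lemma}\label{lemOverlap}
Let $\{\mu,\nu\}$ have cost $B$, and let $\mu(x)\nu(x)>0$. Then
\begin{align*}
(i)\quad&\sum_{y\in\calX^*}\min\{\mu(y|x),\nu(y|x)\}\,
   d_{xy}(\mu,\nu)\ \leq\ 4B,\\
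(ii)\quad&\sum_{y\in\calX^*}\sqrt{\mu(y|x)\nu(y|x)}\;
   d_{xy}(\mu,\nu)\ \leq\ 120B .
\end{align*}
\end{Lemma}

\begin{proof}
$(i)$ This is Le~Cam's two-point argument. With $x=x_{<s}$, bound
$d_t(\mu,\nu)$ by $2d_t(\ph^s,\mu)+2d_t(\ph^s,\nu)$. Then apply
(\ref{eqCost}) under $\mu$ to the first term and under $\nu$ to the
second.

$(ii)$ Restrict the sum to strings $y$ of length less than $n$, and let
$G_n\leq n$ be its supremum over all $x$ with $\mu(x)\nu(x)>0$. For
given $x$, let $Y$ be the prefix-free set of minimal $y$ for which one
of $\mu(y|x)$, $\nu(y|x)$ is at least twice the other. By $(i)$, the
strings without a prefix in $Y$ contribute at most $4\sqrt2B\leq6B$.
The remaining strings contribute at most
\[
  G_n\sum_{y\in Y}\sqrt{\mu(y|x)\nu(y|x)}\ \leq\
  G_n\,\frac{\sqrt2}3\sum_{y\in Y}\big(\mu(y|x)+\nu(y|x)\big)
  \ \leq\ 0.95\,G_n .
\]
Hence $G_n\leq6B+0.95\,G_n$ for all $n$, which proves the claim.
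\end{proof}

The next theorem extends the bound of \cite{PH05} for static MDL from
next-symbol prediction to all tasks. For next-symbol prediction, a
similar splitting into pairs appears in \cite{LMTY26}.

\begin{Theorem}\label{thMDL}
Let $\calC$ be a class of measures and $\mu$ be true. For any task in
which all pairs containing $\mu$ have cost $B$, we have
\[
  \E\sum_{t=1}^\infty d_t(\nu^*_t,\mu)\ \leq\ 120\,B\,w_\mu^{-1}.
\]
\end{Theorem}

\begin{proof}
Fix $\nu\neq\mu$ and put $c=w_\nu/w_\mu$. Only histories $x$ with
$0<\mu(x)\leq c\nu(x)$ contribute to the loss caused by selecting
$\nu$. They satisfy $\mu(x)\leq\sqrt{c\mu(x)\nu(x)}\leq c\nu(x)$. Let
$Y$ be the prefix-free set of minimal such histories. By
Lemma~\ref{lemOverlap}$(ii)$, the expected loss caused by $\nu$ is at
most
\[
  120B\sum_{x\in Y}\sqrt{c\mu(x)\nu(x)}\ \leq\
  120Bc\sum_{x\in Y}\nu(x)\ \leq\ 120B\,\frac{w_\nu}{w_\mu}.
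\]
Now sum over $\nu$.
\end{proof}

This order is sharp. In Example~\ref{exSharp}, keep only the $k$ unit
vectors and the true model $\mu=0$, with equal weights. If ties are
broken in favor of the earliest unit vector, MDL errs in all
$kB=B(w_\mu^{-1}-1)$ rounds.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stabilization}\label{secStab}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The tournament has a logarithmic bound but depends on the task. MDL is
independent of the task but has an exponentially larger bound. We now
show that, for a class of measures, one estimator can have both
advantages.

The MDL estimator may change its choice infinitely often
\cite[Ex.~18 and~19]{PH05}. The following lemma shows what is gained by
avoiding this. An estimator that predicts the next symbol well and
seldom changes its choice is good for every task.

\begin{Lemma}\label{lemBlocks}
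Let $\mu$ be true, and let $\tilde\nu_t$ be the choice of an estimator
in round $t$. Let $R$ be the number of $t$ with
$\tilde\nu_{t+1}\neq\tilde\nu_t$. For any task in which all pairs
containing $\mu$ have cost $B$,
\[
  \E\sum_{t=1}^\infty d_t(\tilde\nu_t,\mu)\ \leq\
  8B\Big(1+\E R+17\,\E\sum_{t=1}^\infty h_t(\tilde\nu_t,\mu)\Big).
\]
\end{Lemma}

\begin{proof}
We split time into blocks, the first of which starts in round~$1$. For
a block starting in round $s$, put $\nu=\tilde\nu_s$ and
\[
  Z_t=\prod_{u=s}^{t-1}\frac{\nu(x_u|x_{<u})}{\mu(x_u|x_{<u})}.
\]
The next block starts in the first round $\tau>s$ with
$\tilde\nu_\tau\neq\nu$ or $Z_\tau\notin(\frac12,2)$. In the latter
case we speak of an \emph{exit}. We claim that, conditionally on
$x_{<s}$,
\begin{equation}\label{eqBlock}
  \E\sum_{s\leq t<\tau}d_t(\nu,\mu)\leq8B
  \quad\mbox{and}\quad
  P(\mbox{exit})\leq17\,\E\sum_{s\leq t<\tau}h_t(\nu,\mu).
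\end{equation}
If $\nu(x_{<s})=0$, the block has one round and $h_s(\nu,\mu)=1$, so
both claims hold. Assume $\nu(x_{<s})>0$. Since $Z_t>\frac12$ within
the block, the first claim follows from Lemma~\ref{lemOverlap}$(i)$.
For the second, note that $Z$ is a supermartingale, and that within the
block
\[
  \E\big[\sqrt{Z_{t+1}}\,\big|\,x_{<t}\big]
  =\sqrt{Z_t}\,\big(1-\tfrac12h_t(\nu,\mu)\big).
\]
With $\tau_n=\min\{\tau,n\}$ for $n\geq s$, this gives
\[
  \E\big(1-\sqrt{Z_{\tau_n}}\big)^2\ \leq\ 2-2\,\E\sqrt{Z_{\tau_n}}
  \ =\ \E\!\!\sum_{s\leq t<\tau_n}\!\!\sqrt{Z_t}\,h_t(\nu,\mu)
  \ \leq\ \sqrt2\,\E\!\!\sum_{s\leq t<\tau}\!\!h_t(\nu,\mu).
\]
At an exit, $(1-\sqrt{Z_\tau})^2\geq(1-2^{-1/2})^2>\sqrt2/17$. Letting
$n\to\infty$ proves (\ref{eqBlock}).

Every block except the first is preceded by a change of model or by an
exit. So the expected number of blocks is bounded by the bracket in the
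assertion. Each block contributes at most $8B$ in conditional
expectation.
\end{proof}

To obtain a suitable estimator, we use the ``shrinking dartboard'' of
Geulen, V\"ocking, and Winkler \cite{GVW10} to track the Bayes mixture.
We then show that one choice of its random numbers works for all $\mu$.

\begin{Theorem}\label{thAll}
For any class of measures and any weights, there is a deterministic
estimator $\tilde\nu$ with the following properties, whichever
$\mu\in\calC$ is true.\\
$(i)$ It changes its choice at most $15\ln w_\mu^{-1}$ times in
expectation. In particular, it stabilizes almost surely.\\
$(ii)$ For every task and every $B$ such that all pairs containing
$\mu$ have cost $B$,
\[
  \E\sum_{t=1}^\infty d_t(\tilde\nu_t,\mu)\ \leqm\ B\ln\frac{e}{w_\mu}.
\]
\end{Theorem}

\begin{proof}
Put $c_t(\nu)=\frac14h_t(\nu,\xi)\in[0,\frac12]$ and
\[
  v_t(\nu)=w_\nu\prod_{u<t}\big(1-c_u(\nu)\big),\qquad
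  |v_t|=\sum_\nu v_t(\nu),\qquad q_t=v_t/|v_t| .
\]
Draw $\tilde\nu_1$ from $q_1$. With probability $1-c_t(\tilde\nu_t)$,
keep $\tilde\nu_{t+1}=\tilde\nu_t$ and set $I_t=0$. Otherwise draw
$\tilde\nu_{t+1}$ afresh from $q_{t+1}$ and set $I_t=1$. The draws are
made with a sequence $\omega$ of independent uniform numbers, which is
independent of the data. Each fixed $\omega$ defines a deterministic
estimator. Let $N_n=\sum_{t\leq n}I_t$ and
$H_n=\sum_{t\leq n}c_t(\tilde\nu_t)$.

Fix the data sequence. By induction, given $I_1,\ldots,I_{t-1}$, the
model $\tilde\nu_t$ has distribution $q_t$. Hence the $I_t$ are
independent, with means
$1-|v_{t+1}|/|v_t|\leq\ln(|v_t|/|v_{t+1}|)$. Since $|v_t|\geq v_t(\mu)$
and $-\ln(1-c)\leq2c$ on $[0,\frac12]$, these means sum to at most
\[
  m:=\ln w_\mu^{-1}+2\sum_{t\geq1}c_t(\mu).
\]
It follows that $\E_\omega e^{N_n}\leq e^{(e-1)m}\leq e^{2m}$. On the
other hand, given all draws up to and including $\tilde\nu_t$, the
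expectation of $e^{-I_t}$ is
$1-(1-e^{-1})c_t(\tilde\nu_t)\leq e^{-c_t(\tilde\nu_t)/2}$. Thus
$\E_\omega e^{H_n/2-N_n}\leq1$. H\"older's inequality yields
\[
  \E_\omega\,e^{(H_n+N_n)/5}\ \leq\
  \big(\E_\omega e^{H_n/2-N_n}\big)^{2/5}
  \big(\E_\omega e^{N_n}\big)^{3/5}\ \leq\ e^{6m/5}.
\]

Now let $n\to\infty$, divide by $e^{6m/5}$, and take the expectation
$\E_\mu$ over the data. By (\ref{eqSol}),
$\E_\mu m\leq\frac32\ln w_\mu^{-1}$. Put
$X_\mu(\omega)=\E_\mu(H_\infty+N_\infty)$. Fubini's theorem and
Jensen's inequality give
$\E_\omega e^{X_\mu/5}\leq w_\mu^{-9/5}\leq w_\mu^{-2}$. Therefore
\[
  \E_\omega\sum_{\mu\in\calC}w_\mu^3\,e^{X_\mu/5}\ \leq\ 1 .
\]
Fix an $\omega$ for which this sum is at most $1$. Then
$X_\mu\leq15\ln w_\mu^{-1}$ for all $\mu$ simultaneously, which proves
$(i)$. Moreover,
$h_t(\tilde\nu_t,\mu)\leq8c_t(\tilde\nu_t)+2h_t(\mu,\xi)$, so
$\E_\mu\sum_th_t(\tilde\nu_t,\mu)\leq122\ln w_\mu^{-1}$. Now $(ii)$
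follows from Lemma~\ref{lemBlocks}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications}\label{secApp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

To apply Theorem~\ref{thMain}, one only has to supply a test for two
models with a constant error probability. We do this in three settings
where the models do not specify a likelihood. In each of them
$x_t=(y_t,u_{t+1})$, where $y_t$ is an outcome and $u_{t+1}$ is the
next input. The input $u_1$ is given, and later inputs may depend on
the past in any way. In the proofs, we consider a duel of the true
model $\mu$ against $\nu$ in rounds $s,\ldots,\tau$, and all
probabilities are conditional on $x_{<s}$.

\subsection{Classification}

Each model is a classifier $f_\nu$ with values in $\{0,1\}$, its answer
is $f_\nu(u_t)$, and $d$ is the 0/1 loss. The labels are never shown.
Instead we see a symbol $y_t\in\{1,\ldots,k\}$. Model $\nu$ asserts
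that, given $x_{<t}$, this symbol is uniform if $f_\nu(u_t)=0$ and has
distribution $Q$ if $f_\nu(u_t)=1$. Here $Q$ is fixed, but all we know
is that its total variation distance from the uniform distribution is
at least $\eps$.

The set of admissible $Q$ is invariant under permutations, so its
convex hull contains the uniform distribution. Bounds that require
separated convex sets of noise distributions therefore do not apply.

\begin{Cor}
In this setting, the tournament makes
$O\big(\sqrt k\,\eps^{-2}\ln\frac{e}{w_\mu\delta}\big)$ mistakes in
total, with probability at least $1-\delta$.
\end{Cor}

\begin{proof}
There is a test which distinguishes the uniform distribution from all
admissible $Q$, using $m=O(\sqrt k\,\eps^{-2})$ independent samples,
with error probability at most $\frac1{40}$ \cite{Pan08,VV17}. Take
$L=2m$. A round of disagreement has one of two types, according to
which model answers $1$. In a completed duel, some type occurs at least
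$m$ times. The referee tests the first $m$ symbols of such a type and
decides for the model that agrees with the result. The type of a round
is known before its symbol is drawn. So the successive symbols of each
type, continued by fictitious samples if necessary, are i.i.d. A union
bound over the two types shows that the referee is reliable.
\end{proof}

\subsection{Regression}

The regression result of \cite{PH05} requires the true conditional
density to be in the class. Here a model is only a real function
$f_\nu$, possibly unbounded. It asserts that, given $x_{<t}$, the
outcome $y_t$ has mean $f_\nu(u_t)$ and variance at most $1$. We use
the loss $d(a,b)=\min\{1,(a-b)^2\}$. Although the noise may have heavy
tails, the total loss has an exponential tail.

\begin{Cor}
In this setting, with probability at least $1-\delta$,
\[
  \sum_{t=1}^\infty
  \min\big\{1,\big(f_{\hat\nu_t}(u_t)-f_\mu(u_t)\big)^2\big\}
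  \ \leqm\ \ln\frac{e}{w_\mu\delta}.
\]
\end{Cor}

\begin{proof}
Take $L=100$. Let $b_t$ be $f_\mu(u_t)-f_\nu(u_t)$ clipped to $[-1,1]$,
so that $b_t^2=d_t(\mu,\nu)$. The referee decides for $\mu$ or $\nu$
according as
\[
  \sum_{t=s}^\tau b_t\Big(y_t-\frac{f_\mu(u_t)+f_\nu(u_t)}2\Big)
\]
is positive or negative, with ties broken in a fixed way. This rule is
symmetric in the two models. The sum is at least $X+L/2$, where
$X=\sum_{t=s}^\tau b_t(y_t-f_\mu(u_t))$. This is a stopped martingale
with second moment at most $L+1$. By Chebyshev's inequality, $\mu$
loses with probability at most $4(L+1)/L^2<\frac1{20}$.
\end{proof}

\subsection{Value Prediction}

Let $y_t\in[0,1]$ be a reward, $0<\gamma<1$ a discount factor, and
$T=\frac1{1-\gamma}$ the effective horizon. The normalized return
\[
  G_t=(1-\gamma)\sum_{j\geq t}\gamma^{j-t}y_j
\]
is never completely observed. A model is a function
$V_\nu:\calX^*\to[0,1]$, and it asserts only that
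$\E[G_t|x_{<t}]=V_\nu(x_{<t})$ for all $t$. We assume no Markov or
mixing property, and no closure of the class under Bellman updates.

\begin{Cor}
In this setting, with probability at least $1-\delta$,
\[
  \sum_{t=1}^\infty\big(V_{\hat\nu_t}(x_{<t})-V_\mu(x_{<t})\big)^2
  \ \leqm\ \frac1{1-\gamma}\,\ln\frac{e}{w_\mu\delta}.
\]
\end{Cor}

\begin{proof}
Take $L=100T$. The referee computes the observed parts
$\tilde G_t=G_t-\gamma^{\tau+1-t}G_{\tau+1}$ of the returns. It decides
for the model whose value function $V$ has the smaller sum
$\sum_{t=s}^\tau(\tilde G_t-V(x_{<t}))^2$.

Let $b_t=V_\mu(x_{<t})-V_\nu(x_{<t})$ for $s\leq t\leq\tau$, and
$b_t=0$ otherwise. This is a function of $x_{<t}$, and
$\sum_tb_t^2\leq L+1$. Put $z_t=G_t-V_\mu(x_{<t})$. If $\mu$ loses,
then $\sum_tb_t(\tilde G_t-V_\mu(x_{<t}))\leq-L/2$. Replacing
$\tilde G_t$ by $G_t$ changes this sum by at most $T$. Hence a loss of
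$\mu$ implies $\sum_tb_tz_t\leq-49T$.

For $t\leq j$, the difference $z_t-\gamma^{j-t}z_j$ is a function of
$x_{<j}$. Given $x_{<j}$, the variable $z_j$ has mean zero and variance
at most $\frac14$. Therefore
\[
  \E[b_tb_jz_tz_j]=\gamma^{j-t}\,\E[b_tb_jz_j^2]
  \leq\tfrac18\gamma^{j-t}\,\E[b_t^2+b_j^2].
\]
Summing over all $t$ and $j$ up to $n$ gives
$\E(\sum_{t\leq n}b_tz_t)^2\leq\frac T2(L+1)\leq100T^2$. By Fatou's
lemma and Chebyshev's inequality, $\mu$ loses with probability at most
$100/49^2<\frac1{20}$.
\end{proof}

For $\gamma\geq\frac12$, the order $T\ln w_\mu^{-1}$ is sharp. To see
this, let $m=\lceil T\rceil$ and give block $i$ of
Example~\ref{exSharp} first $m$ rewards $0$ and then $m$ rewards
$\theta_i$. During the first half of the block, the unknown bit
$\theta_i$ enters the value with a coefficient of at least
$\gamma^m(1-\gamma^m)\geq\frac1{16}$. For uniform $\theta$, each of
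these $km$ rounds thus causes an expected loss bounded away from zero.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{secDisc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have shown that a loss bound proportional to the description length
of the true model does not depend on likelihoods, on Bayes' rule, or on
observing the target. For bounded losses satisfying (\ref{eqTri}), it
is enough that any two models can be learned at a bounded cost from any
history. Each bit of description length then costs, up to a constant,
as much as one decision between two models.

For classes of measures, our results put the exponential bound of
\cite{PH05} in perspective. Static MDL has the best almost sure rates
that are attainable on the class, for every task and every prior. Its
expected total loss can nevertheless be of order $Bw_\mu^{-1}$.
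Theorem~\ref{thAll} shows that this is caused neither by committing to
a single model nor by ignorance of the task.

There are several limitations. The two learners with logarithmic bounds
are not MDL estimators. The tournament needs the referees and the duel
length, and it follows all pairs at once. The estimator of
Theorem~\ref{thAll} comes from an existence proof. We make no claim of
computability for infinite classes, and we have not tried to reduce the
large constants. Unlike \cite{PH05}, we have not treated semimeasures.

We do not know whether the term $\ln B_\mu$ in
Theorem~\ref{thNonuniform} is necessary. It also remains open what
should replace pairs for losses that violate (\ref{eqTri}), where any
two models may admit a common good answer although three do not.
Finally, all our duels watch the same data. If each comparison requires
its own experiments, as in reinforcement learning, a different analysis
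is needed.

\begin{thebibliography}{99}\small

\bibitem{BB20} Y.~Baraud and L.~Birg\'e.
Robust Bayes-like estimation: Rho-Bayes estimation.
\emph{Annals of Statistics}, 48(6), 2020.

\bibitem{Bar85} A.~R. Barron.
\emph{Logically Smooth Density Estimation}.
PhD thesis, Stanford University, 1985.

\bibitem{BF72} J.~M. Barzdin and R.~V. Freivalds.
On the prediction of general recursive functions.
\emph{Soviet Mathematics Doklady}, 13:1224--1228, 1972.

\bibitem{Bir06} L.~Birg\'e.
Model selection via testing: an alternative to (penalized) maximum
likelihood estimators.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42:273--325, 2006.

\bibitem{BD62} D.~Blackwell and L.~Dubins.
Merging of opinions with increasing information.
\emph{Annals of Mathematical Statistics}, 33:882--886, 1962.

\bibitem{CMS07} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
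\emph{Machine Learning}, 66:321--352, 2007.

\bibitem{Dur19} R.~Durrett.
\emph{Probability: Theory and Examples}.
Cambridge University Press, 5th edition, 2019.

\bibitem{GVW10} S.~Geulen, B.~V\"ocking, and M.~Winkler.
Regret minimization for online buffering problems using the weighted
majority algorithm. In \emph{Proc. COLT}, 2010.

\bibitem{Hut05} M.~Hutter.
\emph{Universal Artificial Intelligence}. Springer, 2005.

\bibitem{Hut09} M.~Hutter.
Discrete MDL predicts in total variation.
In \emph{Proc. NIPS}, 2009. arXiv:0909.4588.

\bibitem{LeC73} L.~Le~Cam.
Convergence of estimates under dimensionality restrictions.
\emph{Annals of Statistics}, 1:38--53, 1973.

\bibitem{Lep90} O.~V. Lepski.
On a problem of adaptive estimation in Gaussian white noise.
\emph{Theory of Probability and its Applications}, 35:454--466, 1990.

\bibitem{LMTY26} Q.~Li, X.~Mao, S.-H. Teng, and G.~Yang.
Prediction under imperfect compression: A theory of approximate MDL.
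arXiv:2606.04834, 2026.

\bibitem{Lit88} N.~Littlestone.
Learning quickly when irrelevant attributes abound: A new
linear-threshold algorithm.
\emph{Machine Learning}, 2:285--318, 1988.

\bibitem{Pan08} L.~Paninski.
A coincidence-based test for uniformity given very sparsely sampled
discrete data.
\emph{IEEE Trans. Information Theory}, 54:4750--4755, 2008.

\bibitem{Pol06} J.~Poland.
The missing consistency theorem for Bayesian learning: Stochastic model
selection. In \emph{Proc. ALT}, pages 259--273, 2006.

\bibitem{PH05} J.~Poland and M.~Hutter.
Asymptotics of discrete MDL for online prediction.
Technical Report IDSIA-13-05, 2005. arXiv:cs/0506022.

\bibitem{Sol78} R.~J. Solomonoff.
Complexity-based induction systems: Comparisons and convergence
theorems. \emph{IEEE Trans. Information Theory}, 24:422--432, 1978.

\bibitem{VV17} G.~Valiant and P.~Valiant.
An automatic inequality prover and instance optimal identity testing.
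\emph{SIAM Journal on Computing}, 46:429--455, 2017.

\bibitem{VL00} P.~M.~B. Vit\'anyi and M.~Li.
Minimum description length induction, Bayesianism, and Kolmogorov
complexity. \emph{IEEE Trans. Information Theory}, 46:446--464, 2000.

\bibitem{WGS23} C.~Wu, A.~Grama, and W.~Szpankowski.
Robust online classification: From estimation to denoising.
arXiv:2309.01698.

\bibitem{WGSrev}
Robust online denoising: Sharp Hellinger and margin rates.
Revised version of \cite{WGS23}, arXiv:2309.01698.

\end{thebibliography}

\end{document}
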